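# The Restricted Inverse Optimal Value Problem on Shortest Path under Weighted Bottleneck Hamming Distance: Planar Networks in O(n log log n) Time and Many Prescribed Paths on Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the restricted inverse optimal value problem on shortest path, lengths are changed within given bounds so that a prescribed path becomes shortest and has a prescribed length. Zhang, Li and Guan solved it under weighted bottleneck Hamming distance in $O(n\log n)$ time on trees. We improve this theorem in two directions. First, for nonnegative real lengths, we give a deterministic $O(n\log\log n)$ time algorithm for all planar networks, directed or undirected, and for networks of any fixed orientable genus. It rests on a feasibility criterion that holds in every such network, planar or not. Second, on a tree we compute the optimal values of any $q\le n$ choices of the path and its length in $O(n\log(q+1))$ total time. This is optimal among deterministic algorithms that add, subtract and compare numbers. In particular, the optimal values for all root-leaf paths are found in the time previously needed for one.

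**Keywords:** inverse optimal value problem; shortest path; bottleneck Hamming distance; planar graph; tree.

## 1. Introduction

The inverse shortest path problem of Burton and Toint [3] asks for a least change of lengths that makes a given path shortest. In the inverse optimal value problem, the length of a shortest path is prescribed instead of the path [6]. The restricted inverse optimal value problem prescribes both.

Let $G=(V,E)$ be a digraph with $n$ vertices and $m$ arcs, without loops or parallel arcs. We are given a source $s$, a set $Y\subseteq V\setminus\{s\}$ of targets, a simple path $P_0$ from $s$ to some $t_0\in Y$, and a number $D$. Each arc $e$ has a length $w(e)$, finite bounds $0\le l(e)\le w(e)\le u(e)$ and a cost $c(e)>0$. Vertices that cannot be reached from $s$ play no role, so we assume there are none. Write $f(P):=\sum_{e\in P}f(e)$, and let $H(\xi,\eta)$ be $1$ if $\xi\ne\eta$ and $0$ otherwise. The problem is

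$$
(\mathbf{RIOVSP}_{BH})\qquad
\begin{aligned}
\min_x\quad & C(x):=\max_{e\in E}c(e)H(x(e),w(e))\\
\text{s.t.}\quad & x(P)\ge D\quad\text{for every path $P$ from $s$ to $Y$},\\
& x(P_0)=D,\\
& l(e)\le x(e)\le u(e),\quad e\in E.
\end{aligned}
$$

If $G$ is a tree directed away from $s$ and $Y$ is its set of leaves, this is the problem $(\mathbf{RIOVSPT}_{BH})$ of [20]. Dropping the equation $x(P_0)=D$ and taking $l=w$ gives the minimum cost shortest path interdiction problem $(\mathbf{MCSPI}_{BH})$.

Zhang et al. [19] solved the restricted problem on trees under the weighted $l_1$ norm in $O(n^2)$ time. Jia et al. [13] treated that norm for linear programs, with shortest paths as an application. The closest work is that of Zhang, Li and Guan [20]. They solved both bottleneck Hamming problems on trees in $O(n\log n)$ time, and proposed richer classes, such as series-parallel graphs and block graphs, for further study. Recently Zhang et al. [21] obtained $O(n\log n)$ time under the weighted $l_\infty$ norm, again only on trees. We know of no published improvement of the bounds in [20].

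Our results are listed below. All algorithms are deterministic. They only add, subtract and compare the data, and each such operation takes unit time.

| Task | Bound from [20] | This paper |
|---|---|---|
| One instance, planar or of fixed orientable genus | $O(n\log n)$, trees only | $O(n\log\log n)$ (Theorem 7) |
| One instance, arbitrary network | not covered | $O((m+n\log n)\log n)$ (Theorem 7) |
| Optimal values of $q\le n$ pairs $(P_0,D)$ on a tree | $O(qn\log n)$, by repetition | $\Theta(n\log(q+1))$ (Theorems 10, 11) |

Two obstacles arise outside trees. The feasibility conditions of [19, 20] are no longer sufficient, even on four vertices (Section 5). Moreover, a binary search makes $\Theta(\log n)$ tests, so most tests must take sublinear time. We overcome the first obstacle with a condition on walks that may traverse $P_0$ backwards, and we order the searches so that the resulting negative lengths are removed once and for all. For the second, $O(\log\log n)$ ordinary tests fix the lengths of almost all arcs, and all remaining tests together then take linear time.

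Several ideas are borrowed. The extreme vector in condition 2 of Theorem 2 is standard for bottleneck Hamming objectives; see Bérczi et al. [1]. Halving at medians goes back to Camerini [4], and tests that become cheaper during a search appear in Frederickson and Zhou [10]. Dense distance graphs of pieces of polylogarithmic size were used for planar minimum cuts by Italiano et al. [12]. Our recursion on trees follows the pattern of Eppstein's offline algorithm for spanning trees [8].

Section 2 reduces both problems to a threshold problem. Section 3 solves that problem and proves the main theorem. Section 4 treats many prescribed paths on a tree. Section 5 gives an example, and Section 6 concludes.

## 2. Reduce the problem $(\mathbf{RIOVSP}_{BH})$ to a threshold problem

For $\lambda\ge0$ put

$$
(a_\lambda(e),b_\lambda(e)):=
\begin{cases}(l(e),u(e)),&c(e)\le\lambda,\\ (w(e),w(e)),&c(e)>\lambda.\end{cases}
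$$

A vector $x$ satisfies $l\le x\le u$ and $C(x)\le\lambda$ exactly when $a_\lambda\le x\le b_\lambda$.

**Definition 1.** A number $\lambda\ge 0$ is *feasible* if $(\mathbf{RIOVSP}_{BH})$ has a feasible solution $x$ with $C(x)\le\lambda$.

The optimal value is the least feasible member of $\{0\}\cup c(E)$. We take it to be $\infty$ if there is none.

For a length vector $f$, let $d_f(v)$ be the distance from $s$ to $v$, and let $d_f(Y):=\min_{y\in Y}d_f(y)$. A *potential* for $f$ is a function $\pi$ with $\pi(v')-\pi(v)\le f(e)$ for every arc $e=(v,v')$. Adding a constant to a potential gives a potential. So does taking the pointwise minimum of two potentials.

Let $z_\lambda$ equal $a_\lambda$ on $P_0$ and $b_\lambda$ elsewhere. Let $\widehat G$ be obtained from $G$ by adding a new reverse arc $\bar e$ for each $e\in P_0$. Give $\widehat G$ the lengths

$$
h_\lambda(e):=b_\lambda(e)\quad(e\in E),\qquad h_\lambda(\bar e):=-a_\lambda(e)\quad(e\in P_0).
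$$

Each of these lengths is nondecreasing in $\lambda$.

**Lemma 1.** *If $a_\lambda\le x\le b_\lambda$ and $P_0$ is a shortest $s$–$t_0$ path under $x$, then $d_x$ is a potential for $h_\lambda$.*

*Proof.* For $e=(v,v')\in E$ we have $d_x(v')-d_x(v)\le x(e)\le b_\lambda(e)$. If $e\in P_0$, the first inequality is tight. Hence $d_x(v)-d_x(v')=-x(e)\le h_\lambda(\bar e)$. ∎

**Theorem 2.** *The number $\lambda$ is feasible if and only if*

1. *$a_\lambda(P_0)\le D$;*
2. *$d_{z_\lambda}(Y)\ge a_\lambda(P_0)$;*
3. *every walk from $s$ to $Y$ in $\widehat G$ has $h_\lambda$-length at least $D$.*

*Proof.* **Necessity.** Let $x$ be a feasible solution with $a_\lambda\le x\le b_\lambda$. Condition 1 follows from $x(P_0)=D$. Every simple path $P$ from $s$ to $Y$ satisfies

$$
z_\lambda(P)-a_\lambda(P_0)=b_\lambda(P\setminus P_0)-a_\lambda(P_0\setminus P).\tag{1}
$$

The right side is at least $x(P)-x(P_0)\ge0$, which gives condition 2. By Lemma 1, $d_x$ is a potential for $h_\lambda$. Thus a walk from $s$ to $y\in Y$ in $\widehat G$ has length at least $d_x(y)\ge D$.

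**Sufficiency.** By condition 2, $P_0$ is a shortest $s$–$t_0$ path under $z_\lambda$. By Lemma 1, $d_{z_\lambda}$ is a potential for $h_\lambda$. Hence $\widehat G$ has no negative cycle, and $d_{h_\lambda}$ is a second potential, with $d_{h_\lambda}(s)=0$. Therefore

$$
\pi(v):=\min\{\,d_{h_\lambda}(v),\ d_{z_\lambda}(v)+D-a_\lambda(P_0)\,\}\tag{2}
$$

is a potential for $h_\lambda$.

Condition 1 gives $\pi(s)=0$. Conditions 2 and 3 give $\pi(y)\ge D$ for all $y\in Y$. The second term of (2) equals $D$ at $t_0$, so $\pi(t_0)=D$. Define

$$
x(e):=\begin{cases}\pi(v')-\pi(v),&e=(v,v')\in P_0,\\ b_\lambda(e),&e\notin P_0.\end{cases}\tag{3}
$$

For $e\in P_0$, the potential inequalities of $e$ and $\bar e$ say that $a_\lambda(e)\le x(e)\le b_\lambda(e)$. Summing along $P_0$ gives $x(P_0)=D$. Finally, $\pi$ is a potential for $x$, so every path from $s$ to $y\in Y$ has $x$-length at least $\pi(y)\ge D$. ∎

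**Lemma 3.** *If one of the three conditions holds at $\lambda$, then it holds at every $\lambda'\ge\lambda$.*

*Proof.* The vector $a_\lambda$ is nonincreasing in $\lambda$, while $b_\lambda$ and $h_\lambda$ are nondecreasing. For condition 2, use (1). ∎

**Remark 1.** Undirected networks are covered as well. Direct the edges of $P_0$ towards $t_0$, and replace every other edge by two opposite arcs with the same data. An undirected solution gives a directed one of the same cost. Conversely, (3) gives equal lengths to opposite arcs. Since $\pi$ is nondecreasing along $P_0$, the potential inequality also holds when an edge of $P_0$ is traversed backwards. So (3) is an undirected solution.

We now isolate the search problem common to the three conditions.

**Definition 2.** An instance of the *threshold problem* $(\mathbf{TH})$ consists of a digraph with source $s$ and a nonempty target set $Y$, a number $\theta$, and numbers $c(e)>0$, $f^0(e)\ge0$, $f^1(e)\ge0$ and $\gamma(e)$ for each arc. Parallel arcs are allowed, and all vertices are reachable from $s$. Let $f_\lambda(e)$ be $f^1(e)$ if $c(e)\le\lambda$, and $f^0(e)$ otherwise. We say that $\lambda\ge0$ *passes* if

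$$
d_{f_\lambda}(Y)\ \ge\ \theta-\sum_{e:\,c(e)\le\lambda}\gamma(e).\tag{4}
$$

It is promised that every number larger than a passing number passes. The task is to find the least passing number, or $\infty$ if there is none.

In the next algorithm $c_{\max}:=\max_e c(e)$ and $c(\bar e):=c(e)$. The vector $\gamma_0$ equals $w-l$ on $P_0$ and $0$ elsewhere.

**Algorithm 1** (the problem $(\mathbf{RIOVSP}_{BH})$).

1. Solve $(\mathbf{TH})$ on $G$ with $f^0=f^1=0$, $\theta=w(P_0)-D$ and $\gamma=\gamma_0$. Call the answer $\lambda_1$.
2. Solve $(\mathbf{TH})$ on $G$ with $f^0=w$, $f^1=z_{c_{\max}}$, $\theta=w(P_0)$ and $\gamma=\gamma_0$. Call the answer $\lambda_2$.
3. Put $\mu:=\max\{\lambda_1,\lambda_2\}$. If $\mu=\infty$, report infeasibility. Otherwise compute $p:=d_{z_\mu}$.
4. For each arc $e=(v,v')$ of $\widehat G$ put
$$f^0(e):=h_\mu(e)+p(v)-p(v'),\qquad f^1(e):=h_{c_{\max}}(e)+p(v)-p(v').$$
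For each $y\in Y$ add a new vertex $y'$ and an arc $(y,y')$ with $f^0=f^1=p(y)$ and cost $c_{\max}$.
5. Solve $(\mathbf{TH})$ on this digraph with the targets $y'$, $\theta=D$ and $\gamma=0$. Call the answer $\lambda_3$.
6. Put $\lambda^*:=\max\{\mu,\lambda_3\}$. If $\lambda^*=\infty$, report infeasibility. Otherwise return $\lambda^*$ and the vector (3) for $\lambda=\lambda^*$.

**Theorem 4.** *Algorithm 1 solves $(\mathbf{RIOVSP}_{BH})$ with three calls to $(\mathbf{TH})$, three single-source shortest path computations with nonnegative lengths, and $O(m)$ further time. All digraphs used have $O(m)$ arcs and the same genus as $G$. The problem $(\mathbf{MCSPI}_{BH})$ needs one call to $(\mathbf{TH})$.*

*Proof.* In Steps 1 and 2, inequality (4) is condition 1 and condition 2, respectively. The promise holds by Lemma 3. So both conditions hold exactly when $\lambda\ge\mu$.

By Lemma 1, $p$ is a potential for $h_\mu$. Hence $0\le f^0\le f^1$ in Step 4. On the arcs of $\widehat G$,

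$$f_\lambda(e)=h_{\max\{\lambda,\mu\}}(e)+p(v)-p(v').$$

Since $p(s)=0$, the $f_\lambda$-length of a walk from $s$ to $y'$ equals the $h_{\max\{\lambda,\mu\}}$-length of its part from $s$ to $y$. Thus $\lambda$ passes in Step 5 exactly when condition 3 holds at $\max\{\lambda,\mu\}$, and the promise holds again. By Theorem 2, $\lambda^*$ is the least feasible number and (3) is optimal.

The distances $d_{h_{\lambda^*}}$ needed in (2) equal $d_{f_{\lambda^*}}+p$, so they are also computed with nonnegative lengths. Reverse arcs and pendant arcs do not change the genus.

For $(\mathbf{MCSPI}_{BH})$, take $f^0=w$, $f^1=u$, $\theta=D$ and $\gamma=0$. The largest admissible vector of cost at most $\lambda$ is $b_\lambda=f_\lambda$. So the least passing $\lambda$ is the optimal value, and $b_\lambda$ is an optimal solution. ∎

## 3. Solve the problems on planar networks

Fix $g\ge0$, and consider an instance of $(\mathbf{TH})$ with $N$ arcs and orientable genus at most $g$. Constants may depend on $g$. We use the following published results.

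* **(F1)** Single-source distances with nonnegative lengths can be computed in linear time in planar digraphs [11], and in every fixed proper minor-closed class [18].
* **(F2)** An embedding in a fixed surface can be found in linear time if one exists [17]. Given an embedding of genus $g$ of a graph with $N$ vertices and maximum degree $\Delta$, one can find in $O(N+g)$ time a set of $O(\sqrt{\Delta gN})$ edges whose deletion leaves a planar graph [7].
* **(F3)** Given a biconnected triangulated plane graph with $N$ vertices and a parameter $r\le N$ larger than an absolute constant, one can compute in $O(N)$ time an *$r$-division with few holes* [16]. This is a family of $O(N/r)$ subgraphs, called *pieces*, that cover all edges. A *boundary vertex* is a vertex lying in several pieces. Each piece has $O(r)$ vertices and $O(\sqrt r)$ boundary vertices, and the latter lie on $O(1)$ of its faces.
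* **(F4)** The *dense distance graph* of a piece with nonnegative arc lengths is the complete digraph on its boundary vertices, weighted by distances inside the piece. It can be built in $O(r\log r)$ time [15]. Single-source distances in a union of dense distance graphs with $M$ vertices in total, counted with multiplicity, can then be computed in $O(M\log^2M)$ time [9, 14]; see [5, Theorem 4] for this formulation. An individual arc may be included as a piece with one edge.

### 3.1. The search

We first normalize the instance. Subdivide each arc, and let one half keep its data. Then replace each vertex of degree at least four by a directed cycle that follows the embedding, with one vertex for each incident arc. If the source or a target is replaced, any one vertex of its cycle takes over its role. All new arcs have $f^0=f^1=\gamma=0$ and cost $c_{\max}$.

This takes linear time, preserves (4), and does not increase the genus. The underlying graph is now simple with maximum degree at most three. We keep the letter $N$ for the number of arcs, and assume that $N$ exceeds a suitable constant.

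If $0$ passes, we are done. Otherwise we maintain numbers $\lambda^-<\lambda^+$ such that $\lambda^-$ fails, and $\lambda^+$ passes or is $\infty$. Initially they are $0$ and $\infty$. The arcs of

$$U:=\{e:\lambda^-<c(e)<\lambda^+\}$$

are *undecided*. Every other arc has the same length for all $\lambda\in(\lambda^-,\lambda^+)$.

A *round* selects a median $\lambda$ of the costs in $U$ and tests (4). It sets $\lambda^+:=\lambda$ if $\lambda$ passes, and $\lambda^-:=\lambda$ otherwise. This at least halves $|U|$, also when costs are tied. When $U$ is empty, the answer is $\lambda^+$.

We maintain the sum of $\gamma(e)$ over the arcs with $c(e)\le\lambda^-$, and we use linear-time selection [2]. A round then takes $O(|U|)$ time apart from the computation of $d_{f_\lambda}(Y)$. These terms add up to $O(N)$.

### 3.2. A sublinear test

Put $L:=\lceil\log_2N\rceil$ and $r:=L^6$.

**Lemma 5.** *Suppose that $|U|\le N/L^9$. After $O(N\log L)$ preprocessing time, $d_{f_\lambda}(Y)$ can be computed in $O(N/L)$ time for any $\lambda\in(\lambda^-,\lambda^+)$.*

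*Proof.* **Preprocessing.** Let $X$ consist of $U$ and a planarizing set of arcs from (F2). For a planar instance, $X=U$. Let $Z$ consist of $s$ and the ends of the arcs in $X$. Then

$$|X|+|Z|=O(N/L^9+\sqrt N)=O(N/L^9).$$

Deleting $X$ leaves a planar digraph whose lengths do not depend on $\lambda\in(\lambda^-,\lambda^+)$. In linear time, extend its underlying graph to a plane triangulation on the same vertices. Give every missing direction of every edge the length $K:=\sum_e(f^0(e)+f^1(e))$. Since $d_{f_\lambda}(Y)\le K$, adding such arcs to the instance does not change $d_{f_\lambda}(Y)$.

Compute an $r$-division by (F3), and let $B$ be its set of boundary vertices. Build all dense distance graphs. For each vertex of $Z$, choose one piece containing it and call that piece *open*.

For each vertex $v$, let $\delta(v)$ be the least length of a path from $v$ to $Y$ that lies in a single piece, or $\infty$ if there is none. These numbers are found by running Dijkstra's algorithm once in each piece, backwards from its targets. The whole preprocessing takes

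$$O\big(N+(N/r)\,r\log r\big)=O(N\log L)$$

time.

**The test.** Let $\Gamma_\lambda$ be the union of all dense distance graphs, all arcs of the open pieces, and the arcs of $X$ with their lengths $f_\lambda$. We claim that

$$
d_{f_\lambda}(Y)=\min_{v\in B\cup Z}\big(\operatorname{dist}_{\Gamma_\lambda}(s,v)+\delta(v)\big).\tag{5}
$$

Each finite term on the right is the length of a walk from $s$ to $Y$ in the instance with the added arcs. Hence the right side is at least the left side.

Conversely, take a shortest simple path from $s$ to $Y$ in the instance, and cut it at all its vertices in $B\cup Z$. Each part is either an arc of $X$, or a path that avoids $X$ and has no inner boundary vertex. A part of the second kind lies in a single piece $R$, because a non-boundary vertex belongs to only one piece. Suppose that both ends of such a part are in $B\cup Z$.

* If both ends are in $B$, the dense distance graph of $R$ has an arc between them that is no longer than the part.
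* Otherwise one end is in $Z\setminus B$. Then $R$ is the only piece containing that end. So $R$ is open, and the part lies in $\Gamma_\lambda$.

Let $v$ be the last vertex of the path in $B\cup Z$. We have shown that the path up to $v$ has length at least $\operatorname{dist}_{\Gamma_\lambda}(s,v)$. The rest of the path, possibly the single vertex $v$, lies in one piece and has length at least $\delta(v)$. This proves (5).

**Time of a test.** The dense distance graphs have $O(N/\sqrt r)=O(N/L^3)$ vertices in total. The number of individual arcs is $O(|Z|r+|X|)=O(N/L^3)$. By (F4), evaluating (5) takes $O((N/L^3)L^2)=O(N/L)$ time. ∎

**Algorithm 2** (the problem $(\mathbf{TH})$).

1. Normalize the instance. If $0$ passes, return $0$. Otherwise put $(\lambda^-,\lambda^+):=(0,\infty)$.
2. While $|U|>N/L^9$, perform a round, computing the distance by (F1).
3. Carry out the preprocessing of Lemma 5 once.
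4. While $U\ne\emptyset$, perform a round, computing the distance by (5).
5. Return $\lambda^+$.

**Theorem 6.** *On digraphs of fixed orientable genus, Algorithm 2 solves $(\mathbf{TH})$ in $O(N\log\log N)$ time.*

*Proof.* The interval $(\lambda^-,\lambda^+)$ only shrinks, so the data built in Step 3 remain valid throughout Step 4. Correctness now follows from Section 3.1.

Step 2 has at most $\lceil9\log_2L\rceil$ rounds, each taking $O(N)$ time. Step 3 takes $O(N\log L)$ time. Step 4 has at most $L+1$ rounds, so it takes $O(N)$ time in total. ∎

We can now state the main theorem.

**Theorem 7.** *For nonnegative real lengths and bounds, the problems $(\mathbf{RIOVSP}_{BH})$ and $(\mathbf{MCSPI}_{BH})$ can be solved deterministically in $O(n\log\log n)$ time on planar networks, and on networks of any fixed orientable genus. On arbitrary networks they can be solved in $O((m+n\log n)\log n)$ time. The networks may be directed or undirected.*

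*Proof.* For fixed genus we have $m=O(n)$. Apply Theorems 4 and 6, together with (F1). For an arbitrary digraph, omit the normalization and perform all $O(\log n)$ rounds with Dijkstra's algorithm, in $O(m+n\log n)$ time each.

Undirected instances of $(\mathbf{RIOVSP}_{BH})$ are handled by Remark 1. For $(\mathbf{MCSPI}_{BH})$, replace each edge by two opposite arcs. The solution $b_\lambda$ gives them equal lengths. ∎

## 4. Solve the problem $(\mathbf{RIOVSPT}_{BH})$ for many prescribed paths

Let $T$ be a tree with $n\ge2$ vertices, rooted at $s$, and let $Y$ be its set of leaves. Write $P_{v,v'}$ for the path from $v$ down to $v'$, and $P_y:=P_{s,y}$. A *query* is a pair $(t,D)$ with $t\in Y$. Its answer is the optimal value for $P_0=P_t$ and this $D$.

Lengths may have any sign in this section. Indeed, Theorem 2 used nonnegativity only to exclude negative cycles in $G$.

### 4.1. The algorithm

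Let $z^t_\lambda$ equal $a_\lambda$ on $P_t$ and $b_\lambda$ elsewhere. Define

$$
A_\lambda(t):=a_\lambda(P_t),\qquad B_\lambda:=\min_{y\in Y}b_\lambda(P_y),\qquad F_\lambda(t):=\min_{y\in Y}z^t_\lambda(P_y).\tag{6}
$$

The first assertion below is the criterion of [20, Theorem 1].

**Lemma 8.** *The number $\lambda$ is feasible for $(t,D)$ if and only if $A_\lambda(t)\le D\le B_\lambda$ and $A_\lambda(t)\le F_\lambda(t)$. For a given $\lambda$, the numbers (6) can be computed for all leaves together in linear time.*

*Proof.* Consider a walk from $s$ to $y$ in $\widehat G$. It traverses each edge of $P_y$ forwards once more often than backwards, and every other edge equally often in both directions. Since $a_\lambda\le b_\lambda$, its length is at least $b_\lambda(P_y)$. So condition 3 of Theorem 2 is equivalent to $D\le B_\lambda$. Conditions 1 and 2 are the other two inequalities.

Let $\alpha(v):=a_\lambda(P_{s,v})$, and let $\beta(v)$ be the least $b_\lambda$-length of a path from $v$ down to a leaf. If $v$ is the last common vertex of $P_t$ and $P_y$, then $z_\lambda^t(P_y)\ge\alpha(v)+\beta(v)$. If $v$ is any vertex of $P_t$ and $y$ attains $\beta(v)$, then $z_\lambda^t(P_y)\le\alpha(v)+\beta(v)$. Hence

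$$F_\lambda(t)=\min_{v\in P_t}\big(\alpha(v)+\beta(v)\big).$$

One upward pass computes $\beta$, and one downward pass computes $\alpha$ and these minima. ∎

A *working tree* for an open interval $I$ is a rooted tree with two kinds of edges. An *undecided* edge carries the data of an edge of $T$ whose cost lies in $I$. A *fixed* edge carries two constants $a\le b$. For $\lambda\in I$, the numbers (6) are defined on a working tree, and are computed, exactly as above.

The next lemma shrinks a working tree. The point is that two of the leaves hanging from a fixed path represent all of them, whichever leaf is prescribed.

**Lemma 9.** *Suppose we are given a working tree with $k$ undecided edges and a nonempty set $M$ of its leaves. In linear time we can construct a working tree with $O(k+|M|)$ vertices that has the same undecided edges, has $M$ among its leaves, and gives the same numbers (6) for all $t\in M$ and $\lambda\in I$.*

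*Proof.* Let $S$ be the union of the paths from the root to $M$ and to the lower ends of the undecided edges. The *key vertices* are the root, the members of $M$, the ends of undecided edges, and the vertices with at least two children in $S$. There are $O(k+|M|)$ of them, and they cut $S$ into $O(k+|M|)$ paths, called *segments*. A segment with an inner vertex has only fixed edges. For $t\in M$, the path $P_t$ is a union of whole segments.

For a leaf $y$, let $v(y)$ be the last vertex of $P_y$ in $S$. All edges of $P_{v(y),y}$ are fixed. We divide the leaves into classes and keep at most two from each nonempty class.

**(i)** The class of a key vertex $\rho$ consists of the leaves with $v(y)=\rho$. Keep one that minimizes $b(P_{\rho,y})$. Within this class, both $b_\lambda(P_y)$ and $z_\lambda^t(P_y)$ differ from $b(P_{\rho,y})$ by terms independent of $y$.

**(ii)** The class of a segment $\sigma$ with upper end $\rho$ consists of the leaves for which $v(y)$ is an inner vertex of $\sigma$. Keep one minimizer of each of

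$$
\varphi(y):=b(P_{\rho,y}),\qquad \psi(y):=a(P_{\rho,v(y)})+b(P_{v(y),y}).
$$

Within this class, up to terms independent of $y$, the length $b_\lambda(P_y)$ equals $\varphi(y)$. In the same sense, $z^t_\lambda(P_y)$ equals $\psi(y)$ if $\sigma\subseteq P_t$, and $\varphi(y)$ otherwise.

Thus, for every $t\in M$ and $\lambda\in I$, both minima in (6) are attained at kept leaves. Delete all vertices that are not on a path from the root to a kept leaf. Every leaf of $S$ is a key vertex with a nonempty class, so all of $S$ survives.

Next suppress each non-key vertex that has exactly one child. Its two incident edges are fixed, and we merge them by adding their $a$-values and adding their $b$-values. A root-leaf path contains both edges or neither, so (6) is unchanged.

The resulting tree has $O(k+|M|)$ leaves, and its only vertices with one child are key vertices. It therefore has $O(k+|M|)$ vertices. All quantities minimized above are obtained from prefix sums of $a$ and $b$ along root paths, with undecided edges counted as zero. So the construction takes linear time. ∎

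We first use Lemma 8 to answer all queries for which $0$ is feasible. For the set $Q$ of remaining queries we call $\mathrm{BATCH}(T,Q,0,\infty)$.

**Algorithm 3** ($\mathrm{BATCH}(T',Q,\lambda^-,\lambda^+)$).

1. If $Q=\emptyset$, return.
2. In a copy of $T'$, fix each undecided edge of cost at most $\lambda^-$ at $(l(e),u(e))$. Fix each undecided edge of cost at least $\lambda^+$ at $(w(e),w(e))$.
3. If no undecided edge remains, give all queries in $Q$ the answer $\lambda^+$ and return.
4. Apply Lemma 9 to the leaves occurring in $Q$, obtaining $T''$.
5. Let $\lambda$ be a median of the undecided costs. Using (6) on $T''$, find the set $Q_1\subseteq Q$ of queries for which $\lambda$ is feasible.
6. Call $\mathrm{BATCH}(T'',Q_1,\lambda^-,\lambda)$ and $\mathrm{BATCH}(T'',Q\setminus Q_1,\lambda,\lambda^+)$.

**Theorem 10.** *Any $q$ queries on a tree, where $1\le q\le n$, can be answered in $O(n\log(q+1))$ total time. For any one query with a finite answer, an optimal solution can then be written down in $O(n)$ time.*

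*Proof.* By induction and Lemma 9, three statements hold after Step 2 of each call:

* the answers to $Q$ lie in $(\lambda^-,\lambda^+]$;
* the undecided edges are exactly the edges of $T$ with cost in $(\lambda^-,\lambda^+)$;
* on this interval, the numbers (6) for the leaves occurring in $Q$ agree with those in $T$.

Every positive finite answer is an edge cost, so Step 3 is correct.

Charge Steps 1–4 of a call to its parent. For the first call they take $O(n+q)$ time. A call with $k$ undecided edges and a nonempty query set $Q$ is then charged $O(k+|Q|)$.

At recursion depth $d$ we have $k\le n/2^d$. The query sets at this depth are disjoint, so at most $\min\{2^d,q\}$ of them are nonempty. The total time is therefore of order

$$
\sum_{d=0}^{\lceil\log_2n\rceil}\Big(\min\{2^d,q\}\,\frac n{2^d}+q\Big)=O\big(n\log(q+1)+q\log n\big).
$$

The function $\xi/\log(\xi+1)$ is increasing, so $q\log n\le n\log(q+1)$ for $q\le n$.

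An optimal solution is given by (2) and (3). The walk argument in Lemma 8 shows that $d_{h_\lambda}(v)=b_\lambda(P_{s,v})$, so these formulas take $O(n)$ time. ∎

### 4.2. A matching lower bound

We reduce from the selection of several order statistics and use the standard counting argument for that problem.

**Theorem 11.** *Let $1\le q\le n$. A deterministic algorithm that only adds, subtracts and compares numbers needs $\Omega(n\log(q+1))$ time in the worst case to answer $q$ queries on a tree. It needs $\Omega(n\log n)$ time to find the optimal values for all leaves with one common $D$.*

*Proof.* Take a path with $N=n-1$ edges, with $l=0$, $w=u=1$ and costs $c_1,\dots,c_N\in(1,2)$. We may assume $q\le N$. Put $k:=\lfloor N/q\rfloor$ and $D_j:=N-jk$ for $1\le j\le q$. The answer to the $j$th query is the $(jk)$th smallest cost. Every cost must be read in the worst case, which proves the bound for $q\le5$. Let $q\ge6$.

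Suppose that the algorithm makes at most $\tau$ comparisons. Each comparison tests the sign of an affine function of $c$. Outside finitely many hyperplanes, the inputs fall into at most $2^\tau$ open convex cells, and on each cell every output is an affine function.

On a cell, the $j$th output equals some coordinate of $c$ at every point. Being affine, it is one fixed coordinate $c_{i_j}$. No hyperplane $c_i=c_{i_j}$ with $i\ne i_j$ meets the cell. Otherwise we could cross it inside the cell at a point with no other ties, and the rank of $c_{i_j}$ would change.

Consequently a cell determines which indices have ranks in each of the blocks $((j-1)k,jk]$, $1\le j\le q$. The number of possible assignments is at least

$$\frac{(kq)!}{(k!)^q}\ \ge\ (q/\mathrm e)^{kq}.$$

Since $kq\ge N/2$, we obtain $\tau=\Omega(n\log q)$.

For the second assertion, take such a path with $N=\lfloor (n-1)/2\rfloor$ edges and attach $N$ leaves to its end. Give the edge of the $j$th leaf the data $l=w=j$, $u=N$ and $c=1$. Duplicate one leaf if $n$ is even, and put $D=N$. By Lemma 8, $\lambda$ is feasible for the $j$th leaf exactly when at least $j$ of the $c_i$ are at most $\lambda$. The preceding argument applies with $q=N$ and $k=1$. ∎

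## 5. An example to show the process of Algorithm 1

**Example 1.** Take the vertices $s,v_1,v_2,t$, the target set $Y=\{t\}$, and the arcs

$$e_1=(s,v_1),\quad e_2=(v_1,v_2),\quad e_3=(v_2,t),\quad e_4=(s,v_2),\quad e_5=(v_1,t).$$

Let $P_0=e_1e_2e_3$, $D=2$, and

$$w=(1,1,1,1,1),\quad l=(0,1,0,1,1),\quad u=(1,1,1,2,1),\quad c=(1,4,2,3,5).$$

**Steps 1–3.** We have $a_0(P_0)=3$ and $a_1(P_0)=2$, so $\lambda_1=1$. Under $z_1$, the path $e_1e_5$ has length $1<a_1(P_0)$. Under $z_2$, all three $s$–$t$ paths have length $1$. Hence $\mu=\lambda_2=2$.

**Steps 4–5.** Every $s$–$t$ path has $b_2$-length at least $2$, so the conditions known for trees all hold at $\lambda=2$. Nevertheless $2$ is infeasible, because the walk $e_4\bar e_2e_5$ has $h_2$-length $1-1+1<D$. At $\lambda=3$ the distances in $\widehat G$ to $(s,v_1,v_2,t)$ are $(0,1,2,2)$. Hence $\lambda_3=3$.

**Step 6.** Here $d_{z_3}=(0,0,1,1)$ and $D-a_3(P_0)=1$, so $\pi=(0,1,2,2)$. Formula (3) gives $x=(1,1,0,2,1)$. All three paths have length $2$, and $C(x)=3$.

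## 6. Conclusion and further research

For nonnegative lengths, the $O(n\log n)$ bound known on trees has been replaced by $O(n\log\log n)$ on all networks of fixed orientable genus. This includes series-parallel graphs, while the bound for arbitrary networks includes block graphs. On trees, the optimal values of $q\le n$ instances take $\Theta(n\log(q+1))$ time for deterministic algorithms that add, subtract and compare.

These results are asymptotic, and we have not run numerical experiments. We do not know whether the planar problem can be solved in linear time. With our method, this would require speeding up both Step 2 and Step 3 of Algorithm 2. We also do not know whether $o(\log n)$ shortest path computations suffice on arbitrary digraphs.

## References

[1] K. Bérczi, L. M. Mendoza-Cadena, K. Varga, Newton-type algorithms for inverse optimization I: weighted bottleneck Hamming distance and $\ell_\infty$-norm objectives. arXiv:2302.13411.

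[2] M. Blum, R. W. Floyd, V. Pratt, R. L. Rivest, R. E. Tarjan, Time bounds for selection. J. Comput. Syst. Sci. 7 (1973).

[3] D. Burton, P. L. Toint, On an instance of the inverse shortest paths problem. Math. Program. 53 (1992).

[4] P. M. Camerini, The min-max spanning tree problem and some extensions. Inf. Process. Lett. 7 (1978).

[5] P. Charalampopoulos, S. Mozes, B. Tebeka, Exact distance oracles for planar graphs with failing vertices. SODA 2019; arXiv:1807.05968.

[6] T. Cui, D. S. Hochbaum, Complexity of some inverse shortest path lengths problems. Networks 56 (2010).

[7] H. N. Djidjev, S. M. Venkatesan, Planarization of graphs embedded on surfaces. WG 1995, LNCS 1017.

[8] D. Eppstein, Offline algorithms for dynamic minimum spanning tree problems. J. Algorithms 17 (1994).

[9] J. Fakcharoenphol, S. Rao, Planar graphs, negative weight edges, shortest paths, and near linear time. J. Comput. Syst. Sci. 72 (2006).

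[10] G. N. Frederickson, S. Zhou, Optimal parametric search for path and tree partitioning. arXiv:1711.00599.

[11] M. R. Henzinger, P. Klein, S. Rao, S. Subramanian, Faster shortest-path algorithms for planar graphs. J. Comput. Syst. Sci. 55 (1997).

[12] G. F. Italiano, Y. Nussbaum, P. Sankowski, C. Wulff-Nilsen, Improved algorithms for min cut and max flow in undirected planar graphs. STOC 2011.

[13] J. Jia, X. Guan, X. Qian, P. M. Pardalos, Restricted inverse optimal value problem on linear programming under weighted $l_1$ norm. arXiv:2308.10563.

[14] H. Kaplan, S. Mozes, Y. Nussbaum, M. Sharir, Submatrix maximum queries in Monge matrices and Monge partial matrices, and their applications. SODA 2012.

[15] P. N. Klein, Multiple-source shortest paths in planar graphs. SODA 2005.

[16] P. N. Klein, S. Mozes, C. Sommer, Structured recursive separator decompositions for planar graphs in linear time. STOC 2013.

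[17] B. Mohar, A linear time algorithm for embedding graphs in an arbitrary surface. SIAM J. Discrete Math. 12 (1999).

[18] S. Tazari, M. Müller-Hannemann, Shortest paths in linear time on minor-closed graph classes, with an application to Steiner tree approximation. Discrete Appl. Math. 157 (2009).

[19] Q. Zhang, X. Guan, J. Jia, X. Qian, P. M. Pardalos, The restricted inverse optimal value problem on shortest path under $l_1$ norm on trees. J. Global Optim. 86 (2023).

[20] Q. Zhang, X. Li, X. Guan, The restricted inverse optimal value problem on shortest path on trees under weighted bottleneck Hamming distance. arXiv:2412.20703.

[21] Q. Zhang, Y. Wang, X. Li, J. Jia, X. Guan, P. M. Pardalos, The restricted inverse optimal value problem on shortest path under $l_\infty$ norm on trees. arXiv:2610.23710.
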